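\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Multiple Server Speed Scaling: Tight Bounds for SRPT and a Polynomial Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How fast must the competitive ratio for flow time plus energy grow with the exponent of the power function $P(s)=s^\alpha$? We study this question for unweighted jobs on $m$ identical servers with preemption and migration. Vaze and Nair proved that the shortest remaining processing time (SRPT) algorithm, with power equal to the number of unfinished jobs, is $4(2-1/m)^\alpha$-competitive. We show that its ratio is exactly $2$ for $1<\alpha\le2$, at most $4$ for $\alpha\le4$, and $\Theta(\alpha/\log\alpha)$ as $\alpha\to\infty$ for $m\ge2$. No other speed rule gives SRPT a smaller order. We then give a different deterministic algorithm that is $O(\alpha^{8/9})$-competitive, uniformly in $m$. This improves polynomially on $O(\alpha/\log\alpha)$, the best previous order we know of for any algorithm. Finally, for $m\ge2$, every online algorithm, even a randomized one, has ratio $\Omega(\sqrt{\alpha/\log\alpha})$.
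\end{abstract}

\section{Introduction}

A server with adjustable speed can buy shorter delays with energy. Running at speed $s$ draws power $P(s)$, usually modelled as $s^\alpha$, and the standard objective is total flow time plus energy. With several servers, an online controller must also choose which jobs to run together. A job can use only one server at a time, so finishing the short jobs first may later leave too few jobs to occupy the servers.

Extra speed can make up for such a loss, but it becomes expensive as $\alpha$ grows. This paper asks how the competitive ratio depends on $\alpha$, both for SRPT and for online algorithms in general. All our upper bounds are independent of the number of servers, the number of jobs and the job sizes.

\subsection{Prior Work}

\subsubsection{Single Server}
Bansal, Chan and Pruhs \cite{bcp} obtained a $(3+\epsilon)$-competitive SRPT-based algorithm for general power functions. Andrew, Lin and Wierman \cite{alw} showed that SRPT with power equal to the number of unfinished jobs has ratio exactly $2$ for regular power functions. On one server, the ratio therefore need not grow with $\alpha$.

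\subsubsection{Multiple Servers}
At fixed speed, Leonardi and Raz \cite{lr} ruled out a constant ratio for flow time. Fox and Moseley \cite{fm} proved that SRPT is $4/\epsilon$-competitive with $(1+\epsilon)$ speed augmentation.

With speed scaling, random dispatch loses a Bell number factor against the single server ratio \cite{gns}. Together with \cite{alw}, this gives $4$ for $\alpha=2$ and $10$ for $\alpha=3$. Gupta, Krishnaswamy and Pruhs \cite{gkp} obtained $O(\alpha)$ for heterogeneous servers. The smallest order we know of is $O(\alpha/\log\alpha)$, achieved by the duality-based algorithms of Nguyen \cite{nguyen} and of Devanur and Huang \cite{dh} for unrelated machines. The matching lower bound in \cite{dh} is for that more general model.

The closest work is that of Vaze and Nair \cite{vn}. For differentiable, strictly convex $P$ with $P(xy)\le P(x)P(y)$, their main theorem bounds the ratio of multi-server SRPT by
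\begin{equation}\label{eq:old}
P(2-1/m)\Bigl(2+\frac{2}{P^{-1}(1)}\max(1,P(\bar s))\Bigr),\qquad \bar s=\inf\{s>0:P(s)>s\}.
\end{equation}
For $P(s)=s^\alpha$ this equals $4(2-1/m)^\alpha$. They also prove the bound $3+2/(2-\alpha)$ for $1<\alpha<2$.

\subsection{Our Contributions}

\begin{itemize}
\item The algorithm of \cite{vn} is $O(\alpha/\log\alpha)$-competitive for every convex power function such that $P(s)/s^\alpha$ is nonincreasing (Theorem~\ref{thm:srpt}). The bound is explicit and equals $4$ for $\alpha\le4$. For $m\ge2$ it is smaller than \eqref{eq:old} for every power function covered there. For $P(s)=s^\alpha$ with $1<\alpha\le2$, the ratio is exactly $2$ (Theorem~\ref{thm:two}).

\item Our main result is a deterministic $O(\alpha^{8/9})$-competitive algorithm for $P(s)=s^\alpha$ on any number of servers (Theorem~\ref{thm:block}). It follows SRPT between large blocks of jobs, but favours the \emph{longest} jobs within a block. The improvement is asymptotic in $\alpha$, and we do not optimize the constant.

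\item For $P(s)=s^\alpha$ and $m\ge2$, SRPT has ratio $\Omega(\alpha/\log\alpha)$ under every speed rule, and every randomized online algorithm has ratio $\Omega(\sqrt{\alpha/\log\alpha})$ (Theorem~\ref{thm:lower}). Thus the best possible ratio grows polynomially in $\alpha$, and SRPT misses it by a polynomial factor.
\end{itemize}

We use several known ideas. Comparing partial sums of sorted remaining sizes is a classical way to analyze SRPT \cite{smith}. Our amortized analysis follows the pattern of \cite{bcp,alw}, and the total work term in our first potential comes from \cite{vn}. Serving the longest jobs with shared ties is the level rule of makespan scheduling \cite{hls}. The lower bound nests copies of the long and short job gadget of \cite{lr}.

\section{System Model}

Finitely many jobs arrive over time, and each reveals its size on arrival. There are $m$ identical servers. Preemption and migration are free, but a job occupies at most one server at a time. If $n(t)$ jobs are unfinished and server $k$ has speed $s_k(t)$, the cost is
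\[
C=\int\Bigl(n(t)+\sum_{k=1}^mP(s_k(t))\Bigr)dt.
\]
An online algorithm is $c$-competitive if, on every input, its (expected) cost is at most $c$ times the cost of every offline schedule. We fix an offline schedule $\opt$ of finite cost $C_\opt$. We write $n_o$ for its number of unfinished jobs and $E_o$ for its total power, omitting the argument $t$.

A \emph{list} is a sequence $u_1\ge u_2\ge\dots\ge0$ with a finite number $|u|$ of positive entries. The index of an entry is its \emph{rank}, and $u_0=\infty$. Put
\[
S_i(u)=\sum_{l=1}^iu_l,\qquad T_i(u)=\sum_{l>i}u_l,\qquad V(u)=T_0(u).
\]
Deleting the first $i$ entries gives $u_{>i}$, and inserting $p$ gives $u\cup p$. These operations satisfy
\begin{equation}\label{eq:insert}
(u\cup p)_{>i}=u_{>i}\cup\min(p,u_i).
\end{equation}
The list of remaining sizes under $\opt$ is $y$.

For a fixed input, each of our potentials is a maximum of finitely many linear forms in quantities that are absolutely continuous between arrivals. At almost every time, its derivative therefore equals that of any form attaining the maximum. All drift bounds refer to such times. A potential satisfies the \emph{boundary conditions} if it vanishes when both systems are empty and does not increase at arrivals. Its derivative then has a nonnegative integral.

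\section{Worst Case Competitive Ratio: Upper Bounds}

\subsection{SRPT Algorithm}

The algorithm of \cite{vn} serves the $\min(n,m)$ jobs of least remaining size, each at speed
\begin{equation}\label{eq:speed}
s=P^{-1}(\max\{1,n/m\}).
\end{equation}
Its total power is $n$, so its cost is $2\int n\,dt$.

\begin{assumption}\label{ass}
$P$ is convex and strictly increasing, $P(0)=0$, and $P(s)/s^\alpha$ is nonincreasing for some $\alpha>1$.
\end{assumption}

\begin{theorem}\label{thm:srpt}
Under Assumption~\ref{ass}, for every $m$, SRPT with speeds \eqref{eq:speed} has competitive ratio at most
\[
\max\Bigl\{4,\frac{2}{1-\gamma_\alpha}\Bigr\},\qquad \gamma_\alpha=\max_{0\le t\le1}(t-t^\alpha)=\Bigl(1-\frac1\alpha\Bigr)\alpha^{-1/(\alpha-1)}.
\]
This bound is $4$ for $\alpha\le4$ and $(2+o(1))\alpha/\ln\alpha$ as $\alpha\to\infty$.
\end{theorem}

\begin{rem}
The hypotheses of \cite{vn} give $sP'(s)/2\le P(3s/2)-P(s)\le(P(3/2)-1)P(s)$. Hence Assumption~\ref{ass} holds with $\alpha=2P(3/2)-2$, and our bound is at most $\max\{4,2\alpha\}$. They also give $P(1)\ge1$. For $m\ge2$, \eqref{eq:old} is therefore at least $4P(3/2)>\max\{4,2\alpha\}$.
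\end{rem}

For small exponents, the single server ratio carries over unchanged.

\begin{theorem}\label{thm:two}
For $P(s)=s^\alpha$ with $1<\alpha\le2$ and every $m$, the competitive ratio of SRPT with speeds \eqref{eq:speed} is exactly $2$.
\end{theorem}

Both proofs use the following potential. Let $x$ be the algorithm's list of remaining sizes. For a constant $\lambda>0$ and an integer $c$, put $\hat c=\max\{1,c/m\}$ and $w(c)=\lambda\hat c/P^{-1}(\hat c)$. Convexity makes $w$ nondecreasing. Define
\[
\Phi=w(0)\,[V(x)-V(y)]+\max\sum_{c=1}^d\bigl(w(c)-w(c-1)\bigr)\bigl[T_{c-1+k_c}(x)-T_{k_c}(y)\bigr],
\]
where the maximum is over $d\ge0$ and integers $0\le k_1\le\dots\le k_d$. The maximization lets us compare directly with any offline schedule. In \cite{vn}, the exponential factor comes from first making that schedule follow SRPT.

\begin{lemma}\label{lem:phi}
$\Phi$ satisfies the boundary conditions. At almost every time there is an integer $d$ with $n-n_o\le d\le n$ such that
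\[
\frac{d\Phi}{dt}\le-s\sum_{l=0}^{\min(n,m)-1}w(d-l)+w(d)\sum_k\tilde s_k,
\]
where the $\tilde s_k$ are the speeds of the jobs served by $\opt$.
\end{lemma}

Lemma~\ref{lem:phi} is proved in Appendix~\ref{app:phi}, and Theorem~\ref{thm:two} in Appendix~\ref{app:two}.

\begin{proof}[Proof of Theorem~\ref{thm:srpt}]
Take $\lambda=1$, $\gamma=\max\{1/2,\gamma_\alpha\}$ and $\beta=\lambda-\gamma$. For all $\sigma>0$ and $\tilde s\ge0$,
\begin{equation}\label{eq:young}
\lambda\frac{P(\sigma)}{\sigma}\tilde s\le P(\tilde s)+\gamma P(\sigma).
\end{equation}
For $\tilde s\ge\sigma$ this follows from convexity. For $\tilde s=t\sigma$ with $t\le1$, it follows from $P(\tilde s)\ge t^\alpha P(\sigma)$. Taking $\sigma=P^{-1}(\hat d)$ bounds the last term in Lemma~\ref{lem:phi} by $E_o+\gamma\hat d\min(m,n_o)$. We show that
\begin{equation}\label{eq:goal}
\beta n+d\Phi/dt\le n_o+E_o,
\end{equation}
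which integrates to the ratio $2/\beta$.

\noindent\textbf{Case 1: $n\le m$.} Here $\hat d=1$, so $d\Phi/dt\le-\lambda n+E_o+\gamma n_o$. This suffices because $\beta\le\lambda$ and $\gamma\le1$.

\noindent\textbf{Case 2: $n>m$.} Put $z=n/m$, $z_o=n_o/m$, $\delta=\hat d$ and $\delta_l=\max\{1,\delta-l/m\}$. Then $1\le\delta\le z\le\delta+z_o$, and \eqref{eq:goal} follows from
\begin{equation}\label{eq:scalar}
\beta z+\gamma\delta\min(1,z_o)-z_o\le\frac{\lambda}{m}\sum_{l=0}^{m-1}\delta_l\frac{P^{-1}(z)}{P^{-1}(\delta_l)}.
\end{equation}
The right side is at least $\delta-1/2$. The left side is at most
\[
\beta\delta+\gamma\bigl(\delta\min(1,z_o)-z_o\bigr)\le\beta\delta+\gamma(\delta-1)=\delta-\gamma\le\delta-1/2.\qedhere
\]
\end{proof}

\subsection{Block Algorithm}

\begin{theorem}\label{thm:block}
For $P(s)=s^\alpha$ with $\alpha>1$ and every $m$, there is a deterministic online algorithm with competitive ratio $O(\alpha^{8/9})$. The implied constant is absolute.
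\end{theorem}

By Theorem~\ref{thm:srpt}, we may assume that $\alpha$ exceeds a large absolute constant. Set
\[
J=\lceil\alpha^{1/9}\rceil,\quad H=J^3m,\quad B=4H,\quad h=\lceil m/J^5\rceil,\quad g=h-1,\quad\theta=\frac{2\ln J}{J^3}.
\]
Then $J\ge3$, $\theta<1/10$, $J^{1/\alpha}\le2$ and $Jg\le\theta m/J$.

The algorithm serves long jobs early and keeps a reserve of short ones. A job that is already behind should not build up a reserve of its own. We arrange this by reclassifying part of its work.

The remaining work of a job is divided into a \emph{nominal} part, initially all of it, and \emph{pieces} held in \emph{pools} $1,2,\dots$. A job has at most one piece per pool, and is complete when all its parts are. The positive nominal parts form a list $a$. Jobs in this list keep their relative order, including at ties. For $b\ge0$, \emph{block} $b$ consists of ranks $bB+1,\dots,(b+1)B$. Its first $g$ entries are its \emph{head}, and the rest are its \emph{core}.

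Let $N$ be the largest index whose block or pool is nonempty, with $N=0$ in an empty system. Let $\nu$ be the number of entries in block $N$. Every busy server runs at speed
\[
s=(J\max\{N,1\})^{1/\alpha}.
\]
The algorithm follows three rules.
\begin{enumerate}
\item[R1.] If $\nu\ge m$, put $\ell=\min\{m,\lceil(3H-\nu)^+/J^2\rceil\}$. The last $m-\ell$ entries of block $N$ get one server each. The other $\ell$ servers go to the largest remaining entries of that block, one each, with tied entries sharing equally.

\item[R2.] If $\nu<m$, each entry of block $N$ gets a server. The $m-\nu$ spare servers go, one each, to the smallest pieces of pool $N$ whose jobs are outside block $N$. Any still unused go to the last entries of block $N-1$, or idle if $N=0$.

\item[R3.] Suppose $\nu<m$ and $N\ge1$. We say that the pool \emph{overflows} if it has at least $B$ pieces of jobs outside block $N$. If it does not overflow and $\nu\ge1$, nominal work is transferred to the same jobs' pieces in pool $N$, at total rate $(1-\theta)(m-\nu)s$. It is taken equally from the entries tied for largest in the core of block $N$. If that core is empty, it is taken from the last entry of the block.
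\end{enumerate}
Rule R3 is bookkeeping and uses no server. The rules keep $a$ sorted, so the rank of a job never decreases while it is in the list. Rates change only when a job arrives, a part vanishes, or entries become tied. There are finitely many such events. We allow servers to be shared for now, and remove sharing at the end of the proof.

Let $W$ be the total size of all jobs. Put $\chi=m-\nu$ during overflow and $\chi=0$ otherwise.

\begin{lemma}\label{lem:pools}
Blocks $0,\dots,N-1$ are full, every pool has at most $B+m$ pieces, and exactly $\min(n,m)$ servers are busy. Moreover, $\int s\chi\,dt\le W/J^4$.
\end{lemma}

We build the potential in two steps. The first compares two lists $u,v$. Let $D=V(u)-V(v)$, $\bar u=\frac1H\sum_{H<l\le2H}u_l$ and $\sigma_r=3H-J^2\min(r,m)$. Note that $\sigma_r\ge2H$. For integers $0\le r\le H$, $0\le\kappa<J$ and $j\ge0$, define
\begin{align*}
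\Lambda_{r,\kappa,j}&=S_r(u)-S_r(v)+T_{\sigma_r+\kappa m+j}(u)-T_j(v)-J^2\min(r,m)\,\bar u,\\
Q_r&=\frac1J\sum_{\kappa=0}^{J-1}\max\Bigl\{D,\max_j\Lambda_{r,\kappa,j}\Bigr\},\\
\cD(u,v)&=(1-\theta)D+\theta\max_rQ_r.
\end{align*}
Thus $\cD$ is the difference in total work, with a small correction for being behind on the longest jobs. Put $\psi(t)=\max\{t,t/J\}$ and $\psi_0(t)=\max\{t,(1-\theta)t/J\}$. For an integer $f\ge0$ and $Z\ge0$, let
\[
\cE_f(u,v;Z)=\sum_{l=1}^f\psi_0(u_l-v_l)+\psi\bigl(\cD(u_{>f},v_{>f})+Z\bigr).
\]
We call the first $f$ summands the \emph{pair terms}.

The second step lets every $h$ jobs of $\opt$ account for one block. A \emph{test} is a pair of integers $(c,k)$ with $c\ge1$ and $k\ge0$. Write $k=qh+\rho$ with $0\le\rho<h$. The test has \emph{group} $q$, \emph{block} $b=c+q$, \emph{cut} $i=bB+\rho$, and \emph{value}
\[
F(c,k)=\cE_{g-\rho}(a_{>i},y_{>k};Z_b),
\]
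where $Z_b$ is the total work in pools of index greater than $b$. The potential is
\[
\Psi=\max\sum_{c=1}^dc^{-1/\alpha}F(c,k_c),
\]
with the maximum again over $d\ge0$ and $0\le k_1\le\dots\le k_d$. The tests in such a sequence have distinct blocks.

\begin{lemma}\label{lem:boundary}
$\Psi$ satisfies the boundary conditions, and $\Psi=0$ whenever $N=0$.
\end{lemma}

\begin{lemma}\label{lem:drift}
Let $\epsilon=(\ln J)/\alpha$. At almost every time with $N\ge1$,
\[
\frac{d\Psi}{dt}\le-\epsilon\,(mN-4m-3J^5n_o)+O\Bigl(\frac\theta J(m+n_o)+2^{-\alpha}mN\Bigr)+s\chi+\frac{2E_o}{\alpha}.
\]
\end{lemma}

These three lemmas are proved in Appendices~\ref{app:pools}--\ref{app:drift}.

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Since $1+\tilde s^\alpha\ge\tilde s$, we have $W\le C_\opt$. Since $s\ge1$, we have $\int\min(n,m)\,dt\le W$. In particular, the integral of $m$ over the times with $N\ge1$ is at most $C_\opt$.

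Integrate Lemma~\ref{lem:drift}. For large $\alpha$, the term $O(2^{-\alpha}mN)$ is at most $\epsilon mN/2$. Lemmas~\ref{lem:pools} and~\ref{lem:boundary} then give
\[
\int mN\,dt\le O\Bigl(J^5+\frac{\theta/J+J^{-4}+1/\alpha}{\epsilon}\Bigr)C_\opt=O\Bigl(J^5+\frac{\alpha}{J^4}\Bigr)C_\opt=O(J^5)\,C_\opt.
\]
By Lemma~\ref{lem:pools}, $n\le B+N(2B+m)$, and so $n\le9J^3(mN+\min(n,m))$. The power is at most $J(mN+\min(n,m))$. The cost is therefore $O(J^8)C_\opt=O(\alpha^{8/9})C_\opt$.

To remove sharing, simulate the algorithm and realize each phase of constant rates by McNaughton's wrap-around rule \cite{mcn}, repeated over short periods. In the $i$th phase, choose the period so short that an incomplete period deprives each present job of at most a fraction $2^{-i}/(2\alpha)$ of its original size. Multiply all speeds by $1+1/\alpha$. Since $(1+1/\alpha)(1-1/(2\alpha))\ge1$, every job finishes by its simulated completion time. The energy grows by a factor of at most $e$.
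\end{proof}

\section{Worst Case Competitive Ratio: Lower Bounds}

An \emph{SRPT-based} algorithm always assigns its servers to the $\min(n,m)$ jobs of least remaining size. Its speeds are arbitrary and may differ between servers.

\begin{theorem}\label{thm:lower}
Let $P(s)=s^\alpha$ and $m\ge2$. The following hold as $\alpha\to\infty$, with absolute constants.
\begin{enumerate}
\item[(a)] Every randomized online algorithm has competitive ratio $\Omega(\sqrt{\alpha/\log\alpha})$ against an oblivious adversary.
\item[(b)] Every SRPT-based algorithm has competitive ratio $\Omega(\alpha/\log\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\mu=\lfloor m/2\rfloor\ge m/3$ and $U=\lfloor\alpha/(100\ln\alpha)\rfloor$. For (a), take $K=L=\lfloor\sqrt U\rfloor$. For (b), take $K=1$ and $L=\lfloor U/6\rfloor$.

\noindent\textbf{The input.} It consists of nested \emph{episodes}, starting from one of depth $0$ on a unit interval. A \emph{terminal} episode releases $m$ jobs at its start, each of size equal to its length. Episodes of depth $L$ are terminal.

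Write the interval of a nonterminal episode as $[0,Up]$. At time $0$ it releases $\mu$ \emph{long} jobs of size $2p$ and $Km$ \emph{short} jobs of size $p/K$. Let $Y$ be the algorithm's expected work on these long jobs during $[0,p]$.
\begin{itemize}
\item Type A is used if $Y\le3\mu p/4$, and always in (b). At time $p$, release $m-2\mu$ jobs of size $p$. The \emph{interior} is $[2p,Up]$.
\item Type B is used otherwise. The interior is $[p,(U-2)p]$. At its end, release $m-\mu$ jobs of size $2p$.
\end{itemize}
Divide the interior into $G=\lceil48\alpha U\rceil$ equal intervals, each carrying an episode of the next depth. In type B these episodes are all terminal. The choices depend only on expectations, so the input is independent of the algorithm's random bits. At most $3L/U\le1/2$ of the time lies outside terminal episodes.

\noindent\textbf{Offline cost.} Use unit speeds. In type A, run the long jobs throughout $[0,2p]$. The episode's other jobs exactly fill the remaining servers during this interval. In type B, run the short jobs in $[0,p]$ and the long jobs alongside the final $m-\mu$ jobs. All servers are always busy, and every episode is finished within its interval. There are at most $2m$ unfinished jobs during terminal episodes and at most $(K+2)m$ otherwise. The cost is at most $m(3+3LK/U)\le6m$.

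\noindent\textbf{Online cost.} For a nonterminal episode, let $X'=\int\sum_k(s_k-1)^+dt$ over its interval, and let $X=\mathbb E X'$. Call the episode \emph{hot} if $X>\mu p/16$. We have $s^\alpha\ge(1+(s-1)^+)^\alpha-1$. By Jensen's inequality, the expected average power in a hot episode is thus at least
\[
m\bigl((1+1/(48U))^\alpha-1\bigr)\ge\alpha m.
\]

Consider an episode that is not hot. We first check that $Y\le3\mu p/4$ holds in (b). Suppose $k\ge1$ long jobs receive work before $p/2$, and $f$ of the episode's long and short jobs finish by then. At some earlier time, the largest remaining size among these $k$ jobs exceeds $p$ and is decreasing. SRPT is then serving every unfinished job among these $k$ and the $m$ short ones. Hence $k\le f$. Each finished job contributes at least $p/2$ to $X'$, so $kp/2\le X'$. The work on long jobs in $[0,p]$ is at most $kp/2+\mu p/2+X'$. Therefore $Y\le\mu p/2+2X\le3\mu p/4$.

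Call the long jobs of a type A episode, and the short jobs of a type B episode, its \emph{late} jobs. When the interior begins, their expected remaining work is at least $\mu p/4$ minus the part of $X$ accrued so far. Every initial segment of the interior releases at least $m$ times its length in work, because the offline schedule is fully busy on that work. At every time in the interior, the late jobs and the jobs released in the interior therefore have expected remaining work at least
\[
\mu p/4-X\ge\mu p/8.
\]
Jobs released in the interior have size at most $Up/G$. If they account for at least $\mu p/16$ of this work, then $\mathbb En\ge\alpha m$. Otherwise, the expected number of unfinished late jobs is at least $\mu/32$ in type A and $K\mu/16$ in type B.

A terminal episode has either a type B ancestor or $L$ type A ancestors. If none is hot, then throughout the episode $\mathbb En\ge L\mu/32$, in both (a) and (b). The maximal hot episodes are disjoint and have expected average power at least $\alpha m$. The total expected cost is thus at least $L\mu/64$, and the ratio is $\Omega(L)$.
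\end{proof}

\section{Concluding Remarks}

For $P(s)=s^\alpha$ and $m\ge2$, the speed rule of \cite{vn} gives SRPT its best possible order, $\Theta(\alpha/\log\alpha)$. Changing the job order gives a polynomially smaller ratio. We have not determined the best ratio over all algorithms, which lies between $\Omega(\sqrt{\alpha/\log\alpha})$ and $O(\alpha^{8/9})$. The block algorithm also relies on frequent preemption and migration, and we do not know how much of either is necessary.

\appendices

\section{Proof of Lemma~\ref{lem:phi}}\label{app:phi}

Clearly $\Phi=0$ when both systems are empty. Suppose a job of size $p$ arrives, and let $x,y$ be the lists just before it. Take a sequence attaining the maximum after the arrival, and put $i_c=c-1+k_c$. By \eqref{eq:insert}, the arrival changes the $c$th bracket by $\min(p,x_{i_c})-\min(p,y_{k_c})$.

If $y_{k_c}\ge\min(p,x_{i_c})$, this change is nonpositive, and we keep $k_c$. Otherwise $k_c\ge1$ and the change is at most $x_{i_c}-y_{k_c}$. The new bracket is then at most the old bracket at $k_c-1$, and we decrement $k_c$. If $k_c=k_{c+1}$ and $k_{c+1}$ is decremented, so is $k_c$, since $x_{i_c}\ge x_{i_{c+1}}$. The resulting sequence is therefore nondecreasing, and $\Phi$ has not increased.

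For the drift, take a maximizing sequence. Replacing each $k_c$ by $\min(k_c,n_o)$ loses nothing. Neither does dropping the terms with $c+k_c>n$, which are nonpositive and form a suffix. Among maximizers with $k_c\le n_o$ and $c+k_c\le n$ for all $c$, take a longest one. Then $d\le n$. Also $d\ge n-n_o$, since otherwise we could append $k_{d+1}=n_o$.

In the corresponding linear form, every entry of $-y$ has coefficient at most $w(d)$. Since $c+k_c\le n-(d-c)$, the entry $x_{n-l}$ occurs in the $c$th bracket for all $c\le d-l$. Its coefficient is thus at least $w(d-l)$. SRPT serves these entries for $0\le l<\min(n,m)$, which proves the bound. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Take $\lambda=\alpha$, $\gamma=\alpha-1$ and $\beta=1$. Now \eqref{eq:young} is Young's inequality, and Case 1 is unchanged. It remains to prove \eqref{eq:scalar}. Its right side is
\[
A(z)=\frac\alpha m\sum_{l=0}^{m-1}z^{1/\alpha}\delta_l^{1-1/\alpha},
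\]
which is increasing and concave in $z$. Maximize the left side over $z_o\ge z-\delta$. For $z\ge\delta+1$ the result is $\alpha\delta$. For $\delta\le z\le\delta+1$ it is the convex function $\max\{\delta+\gamma\delta(z-\delta),\,z+\gamma\delta-1\}$. It therefore suffices to show that
\[
A(\delta)\ge\max\{\delta,\alpha\delta-1\}\quad\text{and}\quad A(\delta+1)\ge\alpha\delta.
\]

First, $A(\delta)\ge\alpha(\delta-1/2)\ge\alpha\delta-1$. Also $\delta_l\ge\delta/2$ and $\ln\alpha\ge1-1/\alpha$, so $A(\delta)\ge\alpha2^{-(1-1/\alpha)}\delta\ge\delta$.

Second, $\alpha\le2$ gives $A(\delta+1)\ge\frac\alpha m\sum_l\sqrt{(\delta+1)\delta_l}$. We claim that
\[
\sqrt{(\delta+1)\max\{1,\delta-t\}}\ge\delta+\frac{1-2t}{3}\qquad(0\le t\le1).
\]
The left side is concave up to $t_1=\min(1,\delta-1)$ and constant afterwards, so we need only check $t=0$ and $t=t_1$. The required inequalities are $\sqrt{\delta^2+\delta}\ge\delta+1/3$, then $\sqrt{\delta+1}\ge1+\delta/3$ for $1\le\delta\le2$, and $\sqrt{\delta^2-1}\ge\delta-1/3$ for $\delta\ge2$. Each follows by squaring. Averaging over $t=l/m$ gives $A(\delta+1)\ge\alpha\delta$.

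For tightness, we use a batch followed by a periodic stream, as on one server \cite{alw}. Release $km$ unit jobs at time $0$, and $m$ more every $k^{-1/\alpha}$ time units for a long time. The algorithm pays $2km$ per unit time. An offline schedule clears the initial backlog at a fixed cost and then pays $(k+1)m$ per unit time. Let $k\to\infty$. \qed

\section{Proof of Lemma~\ref{lem:pools}}\label{app:pools}

While a job has a piece in pool $b$, that piece plus the job's nominal part is at most $a_{bB}$. This holds when the piece is created, since the job is then in block $b$. The sum never increases, and arrivals do not decrease $a_{bB}$. While the piece exists, $N\ge b$. Thus $a_{bB}$ decreases only when $N=b$ and the spare servers of R2 reach block $b-1$. In that case the job's nominal part or its piece is being served at the same speed. This proves the invariant.

It follows that blocks $0,\dots,N-1$ are full, and hence that $\min(n,m)$ servers are busy. No job is served twice: ranks never decrease, so a job with a piece in pool $N$ is not in block $N-1$. Pieces are created only when fewer than $B$ belong to jobs outside block $N$, and fewer than $m$ jobs are inside it. This bounds the size of each pool.

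Sort each pool in decreasing order, give its $l$th piece weight $(1-\theta)^{-l/m}$, and let $\Gamma$ be the total weighted size over all pools. It changes only under R2 and R3 with $N\ge1$. Suppose pool $N$ has $\pi$ pieces. Transfers raise $\Gamma$ at rate at most $(1-\theta)^{1-\pi/m}(m-\nu)s$. If $\pi<m$, this is at most $ms$. If $\pi\ge m$, all spare servers serve pieces of rank greater than $\pi-m$. They lower $\Gamma$ at rate at least $(1-\theta)^{1-\pi/m}(m-\nu)s$.

During overflow there is no transfer, and $(1-\theta)^{1-\pi/m}\ge e^{\theta(4J^3-1)}\ge J^4$. Hence $d\Gamma/dt\le ms\mathbf 1_{N\ge1}-J^4s\chi$. The first term integrates to at most $W$, and $\Gamma$ starts and ends at zero. \qed

\section{Proof of Lemma~\ref{lem:boundary}}\label{app:boundary}

Write $\max_j\Lambda_{r,\kappa,j}=S_r(u)-S_r(v)+R_\kappa(r)$. We first record the properties of $\cD$ and $\cE_f$.

\begin{lemma}\label{lem:D}
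\begin{enumerate}
\item[(a)] $\cD$ is a maximum of linear forms in which each $u_l$ has coefficient in $[1-2\theta,1]$ and each $-v_l$ has coefficient in $[1-\theta,1]$. One such form attaining the maximum gives coefficient $1$ to every $u_l$ with $l>3H+Jm+|v|$. Also $\cD\ge D$, with equality if $v$ is empty.
\item[(b)] $R_\kappa(r)$ is nonincreasing and convex in $r$.
\item[(c)] $\cD(u\cup p,v\cup p)\le\cD(u,v)$.
\item[(d)] $\cE_f(u\cup p,v\cup p';Z)\le\cE_f(u,v;Z)+\psi_0(p-p')$, and $\cE_f\le\cE_{f+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In $\Lambda_{r,\kappa,j}$, the coefficients of $u$ lie in $[-1/J,1]$. If $j\le r$, then $S_r(v)+T_j(v)\ge V(v)$, so $\Lambda_{r,\kappa,j}\le D$ and this form can be discarded. If $j>r$, the coefficients of $-v$ are $0$ or $1$. The maximum over $j$ is attained at some $j\le|v|$. These observations give all the claims.

(b) Fix $j$. The step from $r-1$ to $r\le m$ adds $J^2$ entries to the tail of $u$ and subtracts $J^2\bar u$. The added entries have rank greater than $2H$, so each is at most $\bar u$. Their sum is nondecreasing in $r$. Steps beyond $m$ change nothing. The increments are thus nonpositive and nondecreasing. Maximizing over $j$ preserves monotonicity and convexity.

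(c) The insertion preserves $D$ and does not decrease $\bar u$. By the arrival argument of Appendix~\ref{app:phi}, applied to one bracket, it does not increase $\max_j[T_{i+j}(u)-T_j(v)]$ for any $i$. So it does not increase $R_\kappa(r)$. If $p\le u_r$, then $S_r(u)$ is unchanged, and the new $Q_r$ is at most the old $Q_r$. Otherwise $S_r(u\cup p)=S_{r-1}(u)+p$ and $S_r(v\cup p)\ge S_{r-1}(v)+p$. By (b), the new $Q_r$ is then at most the old $Q_{r-1}$.

(d) Parts (a) and (c) give
\[
\cD(u\cup p,v\cup p')\le\cD(u,v)+\max\{p-p',(1-\theta)(p-p')\}.
\]
Since $\psi$ is increasing and subadditive, the first claim holds for $f=0$. For the induction step, use $\cE_{f+1}(u,v;Z)=\psi_0(u_1-v_1)+\cE_f(u_{>1},v_{>1};Z)$, identity \eqref{eq:insert}, and
\[
\psi_0\bigl(\max(u_1,p)-\max(v_1,p')\bigr)+\psi_0\bigl(\min(u_1,p)-\min(v_1,p')\bigr)\le\psi_0(u_1-v_1)+\psi_0(p-p').
\]
This inequality holds because $\psi_0$ is convex. For the second claim, apply the first to $u_{>1},v_{>1}$ with $p=u_1$ and $p'=v_1$.
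\end{proof}

By (a), $\cE_f$ is increasing in $u$ and $Z$ and decreasing in $v$. Its slopes lie between $(1-2\theta)/J$ and $1$ in absolute value. If $N=0$, every test has empty $a_{>i}$ and $Z_b=0$. Its value is then nonpositive, so $\Psi=0$.

Suppose a job of size $p$ arrives, and take a maximizing sequence after the arrival. In terms of the old lists, a test $(c,k)$ in it has new value
\[
F'=\cE_{g-\rho}\bigl(a_{>i}\cup\min(p,a_i),\,y_{>k}\cup\min(p,y_k);Z_b\bigr).
\]
If $y_k\ge\min(p,a_i)$, then $F'\le F(c,k)$ by (d), and we keep $k$. Otherwise $k\ge1$, $y_k<a_i$, and
\[
F'\le\cE_{g-\rho}(a_{>i-1},y_{>k-1};Z_b).
\]
We claim that $F'\le F(c,k-1)$ in this case. For $\rho\ge1$, this follows from $\cE_f\le\cE_{f+1}$. For $\rho=0$, all entries of the last two lists are at most $a_i$. Bounding the $g$ pair terms, and restoring the $g$ entries removed from each list, gives
\[
F'\le2ga_i+\cE_0(a_{>i-1},y_{>k-1};Z_b).
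\]
On the other hand, $F(c,k-1)=\cE_0(a_{>i-B+g},y_{>k-1};Z_{b-1})$. Its first list has $B-h$ further entries, each at least $a_i$, and $Z_{b-1}\ge Z_b$. The claim follows from $(1-2\theta)(B-h)/J\ge2g$.

Decrement $k$ in this second case. Cuts increase along the sequence, so it remains nondecreasing, exactly as in Appendix~\ref{app:phi}. Thus $\Psi$ does not increase. \qed

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Fix a shortest maximizing sequence, and call $c^{-1/\alpha}$ the \emph{weight} of its $c$th test. For a test, the arguments of $\cD$ are $u=a_{>bB+g}$ and $v=y_{>e_q}$, where $e_q=qh+g$.

Call the test \emph{steep} if $\cD(u,v)+Z_b>0$, and \emph{flat} otherwise. The corresponding slope of $\psi$ is $\zeta=1$ or $\zeta=1/J$. Call the test \emph{far} if
\[
(N-b)B\ge3H+(J+2)m+n_o,
\]
and \emph{near} otherwise. The steep far tests will supply the negative drift.

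\subsection{Counting the tests}

Every test in the sequence has positive value. Otherwise, delete the last nonpositive test and replace each later $(c,k)$ by $(c-1,k+h)$. This keeps its block and cut, and decreases neither its weight nor its value. We would obtain a shorter maximizer.

Consequently all tests have $b\le N$, and $d\le N$. A test with $b=N$ has nonempty $a_{>i}$. There are at most $2+n_o/B$ near tests. If $n_o\le Jm$, only a test with $b=N$ can be near, since $J^3\ge2J+2$.

For $k\ge n_o$ we have $F(c,k)=T_i(a)+Z_b$, which is nonincreasing in $k$. We can therefore cap all $k_c$ at $k^*=h\lceil n_o/h\rceil$ without loss. Appending $(d+1,k^*)$ would then add a positive term if its block were less than $N$. Hence
\begin{equation}\label{eq:length}
d\ge N-2-n_o/h.
\end{equation}

Return to the fixed sequence, and let $t_q$ be its number of flat tests in group $q$. We claim that
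\begin{equation}\label{eq:flat}
\sum_q(t_q-1)^+\le2n_o/B.
\end{equation}
A flat test has $V(u)\le V(v)$. It also has a positive pair term, so $a_{bB+1}>y_{e_q+1}$. In each group $q$, take the blocks of all flat tests but the last, and call their core entries \emph{witnesses}. Their number $m_q$ is at least $(t_q-1)^+B/2$, and each exceeds $y_{e_q+1}$.

If there are witnesses, choose a group $q$ with $m_q>0$ that maximizes $\phi(q)=e_q+\sum_{q'\ge q}m_{q'}$. List the witnesses of groups $q'\ge q$ in order. If the $l$th belongs to group $q'$, then $\phi(q)\ge\phi(q')$ gives
\[
l>\sum_{q\le q''<q'}m_{q''}\ge e_{q'}-e_q.
\]
That witness therefore exceeds $y_{e_q+l}$. If $\phi(q)\ge n_o$, the first flat test in group $q$ would have $V(u)>V(v)$, a contradiction. Thus $\sum_{q'}m_{q'}\le\phi(q)<n_o$, proving \eqref{eq:flat}.

A flat far test has nonempty $u$, and hence nonempty $v$. This requires $(q+1)h\le n_o$. By \eqref{eq:flat}, there are at most $n_o/h+2n_o/B$ flat far tests. Subtracting these and the near tests from \eqref{eq:length} gives
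\begin{equation}\label{eq:count}
\#\{\text{steep far tests}\}\ge N-4-3n_o/h.
\end{equation}

Put $M=2+2n_o/B$. This bounds both the number of near tests and each $t_q$. Any set of at most $M$ tests has total weight at most $2M^{1-1/\alpha}$. Also put
\[
\eta=\theta\min\{m,(m+n_o)/J\},
\]
so that $Jg\le\theta m/J\le\eta$.

\subsection{High offline speeds}

Let $s_0=N^{1/\alpha}$, so that $(1+\epsilon)s_0\le s\le2s_0$. In each linear form used below for a test, a job of $\opt$ has coefficient at most $1$ in absolute value. The total weight of the sequence is at most $2s_0^{\alpha-1}$. Convexity gives $(\tilde s-s_0)^+\le\tilde s^\alpha/(\alpha s_0^{\alpha-1})$. The parts of the offline speeds above $s_0$ thus contribute at most $2E_o/\alpha$ to $d\Psi/dt$. In the rest of the proof we count each offline speed only up to $s_0$.

\subsection{Far tests}

The algorithm changes only pool $N$ and entries of rank greater than $NB-m$. For a far test, Lemma~\ref{lem:D}(a) provides a maximizing form in which all these have coefficient $\zeta$. Transfers cancel, and the algorithm contributes exactly $-\zeta ms$. Let $\omega$ be the sum of $c^{-1/\alpha}\zeta$ over the far tests. The algorithm's total contribution is $-ms\omega$.

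Let $\tau_q$ be the total weight of the flat far tests in group $q$. Consider $y_l$ with $qh\le l\le qh+g$. The coefficient of $-y_l$ is at most $\zeta$ in a test of an earlier group, and zero in a test of a later group. In group $q$ it is at most $1$, and it is zero if $l=qh$. Its weighted total over far tests is thus at most $\omega$ if $l=qh$. For the other $g$ ranks, it is at most
\[
\omega+\tau_q-\frac1J\sum_{q'>q}\tau_{q'}.
\]
If $q$ is the first group for which this exceeds $\omega$, then $\sum_{q'\ge q}\tau_{q'}\le(1+J)\tau_q$. The positive excesses over $\omega$ therefore sum, over all groups, to at most $(1+J)\max_q\tau_q$. So $\opt$ contributes at most $ms_0\omega+gs_0(1+J)\max_q\tau_q$.

Each weight is at least $1/s_0$, and $m/h\le J^5$. By \eqref{eq:count}, the net contribution of the far tests is at most
\begin{equation}\label{eq:far}
-\epsilon(mN-4m-3J^5n_o)+O(s\eta M^{1-1/\alpha}).
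\end{equation}

\subsection{Near tests}

We show that every near test satisfies
\begin{equation}\label{eq:near}
dF/dt\le O(s\eta)+s\chi\mathbf 1_{b=N}.
\end{equation}

We begin with a crude estimate. The contribution of $\opt$ is at most $s(\zeta m+g)$.

If $b<N$, the changing entries lie in $u$ and decrease at total rate at most $2ms$. Their coefficients are within $2\theta\zeta$ of $\zeta$, which is the coefficient of $Z_b$. The algorithm thus contributes at most $-\zeta ms(1-4\theta)$.

If $b=N$, at least $\min(\nu,m)-g$ servers serve the core. Any transfer comes from entries with coefficient at least $\zeta(1-2\theta)$. Indeed, it comes from the core unless the core is empty, and in that case the test is flat and the last entry lies in $a_{>i}$. The algorithm thus contributes at most $-\zeta(1-2\theta)s[(1-\theta)m-g-\chi]$.

In both cases,
\[
dF/dt\le s\,(4\zeta\theta m+2g+\chi\mathbf 1_{b=N}).
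\]
This proves \eqref{eq:near} if the test is flat or $n_o>Jm$.

There remains a steep test with $b=N$ and $n_o\le Jm$. Here $Z_b=0$, $\cD>0$ and $|u|=\nu-g\ge1$. The pair terms contribute at most $gs$, so it suffices to bound $d\cD/dt$.

\noindent\textbf{Case 1: $\nu<m$.} Now $R_\kappa(r)=0$ for all $\kappa,r$, and $D\le S_{|u|}(u)-S_{|u|}(v)$. Hence
\[
\max_rQ_r=\max_r\,[S_r(u)-S_r(v)]\ge\cD>0.
\]
Let $r$ be the least maximizer of $S_r(u)-S_r(v)$. Then $1\le r\le|u|$ and $u_r>v_r$. Maximality forces $u_r>u_{r+1}$. Every transfer therefore comes from the first $r$ entries of $u$.

The value $\cD$ is attained by $(1-\theta)D+\theta[S_r(u)-S_r(v)]$. The algorithm decreases this at rate at least
\[
s\bigl[(1-\theta)(\nu-g)+\theta r+(1-\theta)(m-\nu)-\chi\bigr],
\]
while $\opt$ increases it at rate at most $s[(1-\theta)m+\theta r]$. Thus $d\cD/dt\le s(g+\chi)$.

\noindent\textbf{Case 2: $\nu\ge m$.} At most $g$ servers serve the head, so $dD/dt\le sg$. Let $r$ be the least maximizer of $Q_r$. It suffices to prove that $dQ_r/dt\le O(s(m+n_o)/J)$.

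First, either $r=0$ or $u_r>u_{r+1}$. To see this, note that $Q_{r'}=D\le Q_0$ for $r'\ge n_o$, so $r<H$. Suppose $r\ge1$ and $u_r=u_{r+1}$. On the three indices $r'\in\{r-1,r,r+1\}$, the function $S_{r'}(u)$ is affine, while $-S_{r'}(v)$ and $R_\kappa(r')$ are convex. So $Q_{r'}$ is convex there. This gives $Q_{r+1}-Q_r\ge Q_r-Q_{r-1}>0$, a contradiction. By R1, the first $r$ entries of $u$ therefore receive at least $\min(r,\ell)-g$ servers.

Now consider the summand of $Q_r$ with index $\kappa$. If it equals $D$, its derivative is at most $sg$. Otherwise it equals $\Lambda_{r,\kappa,j}$ for some $r<j\le|v|$. The term containing $\bar u$ contributes at most $J^2m\cdot ms/H=ms/J$. For the other terms, put $I=\sigma_r+\kappa m+j$ and distinguish three possibilities.
\begin{enumerate}
\item[(i)] $|u|\ge I+m$. Then $\nu\ge\sigma_r$, so $\ell\le r$. The first $r$ entries receive at least $\ell-g$ servers, and the entries beyond rank $I$ receive $m-\ell$. Since $j>r$, $\opt$ contributes at most $ms$. The net rate is at most $sg$.

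\item[(ii)] $|u|\le I$. Maximality of $j$ gives $j=|v|$, so $\opt$ contributes at most $s\min(r,m)$. Also $\nu\le\sigma_r+Jm+n_o$, so $\ell\ge\min(r,m)-(Jm+n_o)/J^2$. The net rate is at most $s[g+(Jm+n_o)/J^2]$.

\item[(iii)] $I<|u|<I+m$. The net rate is at most $ms$. Since $0\le j\le n_o$, this possibility confines $\kappa m$ to an interval of length $m+n_o$. It occurs for at most $2+n_o/m$ values of $\kappa$.
\end{enumerate}
Averaging over the $J$ values of $\kappa$ gives the required bound on $dQ_r/dt$. This proves \eqref{eq:near}.

\subsection{Summation}

By \eqref{eq:near}, the near tests contribute at most $O(s\eta M^{1-1/\alpha})+s\chi$. Finally,
\[
sM^{1-1/\alpha}\le4(2^{-\alpha}N)^{1/\alpha}M^{1-1/\alpha}\le4(M+2^{-\alpha}N),
\]
while $\eta\le m$ and $M\eta=O(\theta(m+n_o)/J)$. Adding \eqref{eq:far} and the term $2E_o/\alpha$ proves the lemma. \qed

\end{document}
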